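\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\TV}{TV}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dD}{d^{\mathcal D}}
\newcommand{\piD}{\pi^{\mathcal D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Minimax Regret of Online Reinforcement Learning with Passive Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far a pre-collected state-action distribution (passive memory) can reduce the regret of online reinforcement learning. Consider an unknown MDP with $S$ states, $A$ actions and discount $\gamma$, in which the occupancy measure of a deterministic optimal policy is within Kullback--Leibler divergence $\kappa$ of the memory. Once the number of episodes $N$ passes a polynomial threshold, the minimax regret is, up to universal constants,
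\[
\frac{1}{1-\gamma}\sqrt{SAN\,\min\Big\{1,\frac{\kappa}{(1-\gamma)\log A}\Big\}}.
\]
The upper bound comes from a guarantee in weighted Hellinger distance that holds against all policies at once and needs no coverage assumption. For H\"older models on continuous state-action spaces, we determine the dependence on $N$ and on memory quality up to logarithmic factors.
\end{abstract}

\section{Introduction}
Reinforcement learning (RL) agents often start with stored experience, such as a replay buffer \cite{mnih} or the logs of an earlier controller. Humans and animals also draw on remembered episodes when they choose \cite{gershman}. Pattanaik and Varshney \cite{pv} model such \emph{passive memory} as a distribution $\dD$ on state-action pairs, and measure its quality by $\kappa=D(d^*\Vert\dD)$, where $d^*$ is the optimal occupancy measure. For $N$ episodes of length $H$ and density estimation error $\epsilon$, their main regret bound \cite[Thm.~3]{pv} is
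\[
\mathcal O\Big(\sqrt{\kappa\,SAN\big(\epsilon+\gamma^H/(1-\gamma)\big)}\Big).
\]
No method that estimates densities from its own episodes can beat the order $\sqrt N$ (Thm.~\ref{thm:low} below). We therefore take the benchmark to be $\sqrt{\kappa SAN}$, which is what the mirror descent inequality in their proof gives. That argument scales values by $1-\gamma$ and uses the true transition kernel in its linear program (LP). The lower bound of \cite{pv} does not involve $\kappa$, so the correct dependence on memory quality was left open.

The closest other results concern regularization toward a reference policy. Tiapkin et al.\ \cite{tiapkin} identify an $\varepsilon$-optimal policy for the $\lambda$-KL-regularized objective in $\tilde{\mathcal O}(H^5S^2A/(\lambda\varepsilon))$ episodes, and deduce that a good reference speeds up ordinary RL. Zhao et al.\ \cite{zhao} prove logarithmic regularized regret, and Ji et al.\ \cite{ji} give near-optimal rates for bandits. Tuning the regularization in such regret bounds gives the order $\sqrt{\kappa N}$, with extra logarithms and without a matching lower bound for MDPs. Lattimore \cite{lattimore} determines the cost of favoring particular arms of a bandit. Hybrid RL \cite{xie,huang} studies a different resource, namely logged rewards and transitions. Here the memory records only which pairs were visited.

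Without memory, Zamir et al.\ \cite{zamir} recently removed all logarithms from the leading term $\sqrt{H^3SAN}$ for time-inhomogeneous MDPs. Li and Tsuchiya \cite{li} attain the minimax rate up to logarithms with an occupancy-measure method, even for adversarial losses. Neither bound decreases when a good memory is available. The obstacle is that the cost of learning the transitions must itself shrink with $\kappa$.

We keep the regularized LP viewpoint of \cite{pv}, replace the divergence, and estimate the gradient so that model error enters only at second order. Write $h=1/(1-\gamma)$. The contributions, all for unknown rewards and transitions, are the following.
\begin{itemize}
\item We bound the regret against every policy by a weighted Hellinger distance to the memory, with no logarithm in the leading terms (Thm.~\ref{thm:up}). This replaces $\kappa$ by the squared Hellinger distance, which is never larger and is always finite. For deterministic optimal policies it also replaces $\kappa$ by $\kappa/\log A$ (Cor.~\ref{cor:up}).
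\item We prove matching lower bounds (Thm.~\ref{thm:low}), and obtain the minimax regret for large $N$ up to universal constants (Thm.~\ref{thm:minimax}). In particular, a KL guarantee improves the order of the regret exactly when $\kappa=o((\log A)/h)$.
\item For $\alpha$-H\"older models in dimension $\nu$ and squared Hellinger distance $\rho$, we show that the minimax regret is $(\rho N)^{(\nu+\alpha)/(\nu+2\alpha)}$ up to logarithms, for fixed $\gamma$ (Thm.~\ref{thm:cont}).
\end{itemize}

Section~\ref{sec:back} sets up the problem and the algorithm, Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conc} lists what remains open. The longer proofs are in the Appendix.

\section{Background, Notation, and Algorithm}\label{sec:back}
Logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ is equality up to such constants.

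\subsubsection{Discounted Markov decision process}
\begin{itemize}
\item Model: At a pair $x=(s,a)$, the reward $r\in[0,1]$ and next state $s'$ are drawn from an unknown law $M_x$. The mean reward is $R(x)$, and $PV(x)=\E[V(s')\mid x]$. Replacing $r$ by a Bernoulli$(r)$ draw preserves all values, so we assume $r\in\{0,1\}$. The discount $\gamma\in(0,1)$ and initial law $\mu_0$ are known. Unless stated otherwise there are $S$ states and $A$ actions.
\item Values: $V^\pi,V^*,Q^*\in[0,h]$ are the usual discounted values, $V(\mu_0)=\E_{\mu_0}V$, and $\gap(s,a)=V^*(s)-Q^*(s,a)$.
\item Occupancy: $q^{\pi}(x)=\sum_{t\ge0}\gamma^t\mathbb P^\pi(x_t=x)$ has mass $h$, and $d^\pi=q^\pi/h$. We write $q^{\pi,M'}$ for the occupancy in a model $M'$, and $q^*,d^*$ for those of a stationary optimal policy $\pi^*$. For every bounded $V$, telescoping gives
\begin{equation}\label{eq:id}
V^\pi(\mu_0)=V(\mu_0)+\ip{q^\pi}{R+\gamma PV-V}.
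\end{equation}
\item Passive memory: $\dD$ is a known distribution on pairs, and $\piD(a|s)$ is its conditional law of the action (arbitrary where undefined).
\item Regret: In episode $k=1,\dots,N$, with $N\ge2$, the learner picks a policy $\pi_k$ and observes its first $H\ge h\log N$ steps from $\mu_0$. Set
\[
R_N(\pi)=\E\sum_{k=1}^N\big(V^\pi(\mu_0)-V^{\pi_k}(\mu_0)\big),\qquad R_N=R_N(\pi^*).
\]
Our algorithms ignore steps beyond $\lceil h\log N\rceil$, so in upper bounds $H=\lceil h\log N\rceil$ and $\gamma^H\le1/N$. Put $L=\log(2SAHN)$.
\item Divergences: $D$ is the KL divergence, and $\Hel^2(q,q')=\int(\sqrt{dq}-\sqrt{dq'})^2$ for finite measures. The metric $\Hel$ does not increase when a common Markov kernel is applied or a common measure is added. For probability measures, $\TV\le\Hel$ and $\Hel^2\le\min\{2,D\}$.
\end{itemize}

\subsubsection{Hellinger-regularized LP formulation}
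The algorithm takes three functions on pairs: a reference $q^0\ge0$, weights $\lambda>0$, and a variance proxy $v\ge h$. The basic choice is $q^0=h\dD$ and $v=3h^2$. Operations on functions are pointwise. Define
\[
m=q^0+\frac{v}{N\lambda^2},\qquad \Psi(q)=\sum_x\lambda(\sqrt q-\sqrt m)^2,\qquad
B(q,q')=N\sum_x\lambda\sqrt{\frac m{q'}}\,(\sqrt q-\sqrt{q'})^2 .
\]
Then $B$ is the Bregman divergence of the convex function $N\Psi$, and $B(q,m)=N\Psi(q)$. Let $\beta=16SL$ and $\tilde q_1=m$. Episode $k$ has four steps.
\begin{enumerate}
\item Let $n_k(x)$ be the number of earlier samples from $x$, and $\hat M_{k,x}$ their empirical law (arbitrary if there are none). Set
\[
\mathcal M_k=\{M':\ n_k(x)\Hel^2(\hat M_{k,x},M'_x)\le\beta/4\ \ \forall x\},\qquad e_k=\min\{1,\sqrt{\beta/n_k}\}.
\]
\item Over $\mathcal Q_k=\{q^{\pi,M'}:\pi\text{ stationary},\,M'\in\mathcal M_k\}$, solve
\begin{equation}\label{eq:prog}
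q_k=q^{\pi_k,M_k}=\argmin_{q\in\mathcal Q_k}\ B(q,\tilde q_k)+\Psi(q).
\end{equation}
Let $V_k,Q_k$ be the values of $\pi_k$ in $M_k$, and $\Lambda_k=Q_k-V_k$. Let $\overline q_k(x)$ and $\underline q_k(x)$ be the maximum and minimum of $q^{\pi_k,M'}(x)$ over $M'\in\mathcal M_k$.
\item Run $\pi_k$ and form $Z_k(x)=\sum_{t<H}\gamma^t\one\{x_t=x\}\big(r_t+\gamma V_k(s_{t+1})-Q_k(x)\big)$.
\item Update
\begin{gather*}
\eta_k=\frac{\sqrt{q_k/m}}{N\lambda},\qquad u_k=\overline q_k+4h^2\eta_k,\qquad b_k=he_k\Big(1-\frac{(\underline q_k-h/N)_+}{u_k}\Big),\\
\hat g_k=\Lambda_k+\frac{Z_k}{u_k}+b_k,\qquad \tilde q_{k+1}=\frac{q_k}{(1-\eta_k\hat g_k)^2}.
\end{gather*}
\end{enumerate}
Appendix~\ref{app:up} checks that these steps are well defined for $N\ge64h^2$. For smaller $N$ the learner may play arbitrarily.

Several ingredients are borrowed: mirror descent on occupancy measures \cite{zimin}, its confidence-set version \cite{rosenberg}, upper occupancy bounds \cite{jin20}, the square-root potential \cite{audibert}, composite steps \cite{duchi}, implicit exploration \cite{neu}, and doubly robust estimation \cite{dudik}. Temporal-difference errors are fed to an occupancy-measure learner in \cite{li}. What is specific here is that the potential is centered at the memory, and that the term $\Psi$ in \eqref{eq:prog} pays for the extra variance incurred away from it.

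\section{Online RL and Analysis}\label{sec:analysis}
We first consider the memory on its own, then the limits of any online method, and then the algorithms that reach those limits.

\subsection{Performance with Passive Memory}
\begin{theorem}[Performance of the memory policy]\label{thm:mem}
Suppose $\Hel^2(d^*,\dD)\le\rho$. On finite spaces, and on the continuous spaces of Thm.~\ref{thm:cont},
\[
q^{\piD}(\{\gap>0\})\le16h^3\rho,\qquad V^*(\mu_0)-V^{\piD}(\mu_0)\le16h^4\rho .
\]
If the spaces are finite and $\pi^*$ is deterministic, the second bound improves to $h^2\rho$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:mem}.\end{IEEEproof}
The last statement is a Hellinger form of the behavior cloning bound of \cite{ross}.

\subsection{Regret Lower Bound}
We consider three problem classes. Each has a number $p$, which will turn out to be the fraction of episodes in which the learner effectively has no memory.
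\begin{itemize}
\item[(K)] Some deterministic optimal policy has $D(d^*\Vert\dD)\le\kappa$. Here $p=\min\{1,h\kappa/\log A\}$.
\item[(H)] Some optimal policy, possibly randomized, has $\Hel^2(d^*,\dD)\le\rho$. Here $p=\min\{1,h\rho\}$.
\item[(F)] Some deterministic optimal policy has $\Hel^2(d^*,\dD)\le\rho$, and the learner receives only $n$ independent pairs drawn from $\dD$. Here $p=\min\{1,h(\rho+S/n)\}$.
\end{itemize}
We assume $p>0$. The minimax regret $\mathfrak R_N$ of a class is the infimum, over algorithms that know its parameters, of the supremum of $R_N$ over all $(M,\mu_0,\dD)$ in the class.

\begin{theorem}[Minimax regret lower bound]\label{thm:low}
Let $S\ge3$ and $A\ge2$. In each of the three classes, for all $N$ and $H$,
\[
\mathfrak R_N\ge c\,h\min\{pN,\sqrt{pSAN}\}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:low}.\end{IEEEproof}

\subsection{Regret Upper Bound}
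The next theorem takes the place of \cite[Thm.~3]{pv}. It assumes nothing about the reference $q^0$.

\begin{theorem}[Regret upper bound with passive memory]\label{thm:up}
Run the algorithm with any $q^0\ge0$, any $\lambda>0$, and $v=3h^2$. For every MDP and every stationary policy $\pi$,
\[
R_N(\pi)\le4N\sum_x\lambda(x)\big(\sqrt{q^\pi(x)}-\sqrt{q^0(x)}\big)^2+201h^2\sum_x\frac1{\lambda(x)}+Ch^4S^3AL^2 .
\]
\end{theorem}
\begin{IEEEproof}See Appendices~\ref{app:conf} and~\ref{app:up}.\end{IEEEproof}

\begin{corollary}[Hellinger and KL forms]\label{cor:up}
Fix $\rho,\kappa>0$ and let $A\ge2$. With suitable inputs, and apart from the term $Ch^4S^3AL^2$, the regret $R_N(\pi)$ is at most
\begin{enumerate}
\item $C\sqrt{h^3\rho SAN}$ for every $\pi$ with $\Hel^2(d^\pi,\dD)\le\rho$;
\item $C\sqrt{h^3\kappa SAN/\log A}$ for every deterministic $\pi$ with $D(d^\pi\Vert\dD)\le\kappa$;
\item $C\sqrt{h^3(\rho+S/n)SAN}$ for every deterministic $\pi$ with $\Hel^2(d^\pi,\dD)\le\rho$, given only $n$ samples from $\dD$ (here $\rho=0$ is allowed).
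\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For 1), take $q^0=h\dD$ and $\lambda=\sqrt{hSA/(\rho N)}$.

For 2), let $\mathcal K=\{(s,a):\piD(a|s)\ge A^{-1/2}\}$, so $|\mathcal K|\le S\sqrt A$. By the chain rule,
\[
\kappa\ge\sum_sd^\pi(s)\log\frac1{\piD(\pi(s)|s)}\ge\tfrac12d^\pi(\mathcal K^c)\log A .
\]
Take $q^0=h\dD\one_{\mathcal K}$, with $\lambda=\lambda_0$ on $\mathcal K$ and $\lambda=\lambda_0\log A$ elsewhere. The first sum in Thm.~\ref{thm:up} is at most
\[
\lambda_0h\big(\Hel^2(d^\pi,\dD)+d^\pi(\mathcal K^c)\log A\big)\le3\lambda_0h\kappa .
\]
Since $\log A\le\sqrt A$, the second sum is at most $2SA/(\lambda_0\log A)$. Choose $\lambda_0=\sqrt{hSA/(\kappa N\log A)}$.

For 3), let $\hat d$ be the empirical distribution. At each pair, $\E(\sqrt{\hat d}-\sqrt{\dD})^2\le1/n$, because $\mathrm{Var}(\hat d)\le\dD/n$. The support of $d^\pi$ has at most $S$ pairs, and outside it $\E(\sqrt{d^\pi}-\sqrt{\hat d})^2=\dD$. Hence $\E\Hel^2(d^\pi,\hat d)\le2\rho+2S/n$. Apply Thm.~\ref{thm:up} conditionally on the sample, with $q^0=h\hat d$ and $\lambda=\sqrt{hSA/((\rho+S/n)N)}$.
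\end{IEEEproof}

By Thm.~\ref{thm:low}, the power $h^3$ is necessary when the kernel is unknown. If the kernel is known it becomes $h^2$ (end of Appendix~\ref{app:up}). In the setting and scaling of \cite{pv}, the leading term $\sqrt{\kappa SAN}$ therefore improves to $\sqrt{\rho SAN}$ and to $\sqrt{\kappa SAN/\log A}$.

A poor memory is best ignored. The next lemma supplies this endpoint. It is a discounted counterpart of the result of \cite{zamir}.

\begin{lemma}[No memory]\label{lem:none}
If $SA\ge2$ and $N\ge(hSA)^C$, some algorithm has $R_N\le Ch\sqrt{SAN}$ on every MDP.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:none}.\end{IEEEproof}

\begin{theorem}[Minimax regret for discrete case]\label{thm:minimax}
Let $S\ge3$, $A\ge2$ and $N\ge(hSA/p)^C$. In each of the classes (K), (H) and (F),
\[
\mathfrak R_N\asymp h\sqrt{pSAN}.
\]
When $p<1$, the condition $pN\ge h^6S^5AL^4$ suffices.
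\end{theorem}
\begin{IEEEproof}
The lower bound is Thm.~\ref{thm:low}, since $pN\ge SA$. If $p=1$, use Lemma~\ref{lem:none}. If $p<1$, the leading term in Cor.~\ref{cor:up} is $Ch\sqrt{pSAN}$, and the stated condition gives $h^4S^3AL^2\le h\sqrt{pSAN}$.
\end{IEEEproof}

We now turn to continuous spaces. Let $\mathcal S=[0,1]^{\nu_1}$ and $\mathcal A=[0,1]^{\nu_2}$, with $\nu_1,\nu_2\ge1$ and $\nu=\nu_1+\nu_2$. For $\alpha\in(0,1]$, call $M$ \emph{$\alpha$-H\"older} if $\TV(M_x,M_{x'})\le\|x-x'\|_\infty^\alpha$. The additive term in Thm.~\ref{thm:up} is too large for a fine grid, so we use a second algorithm: the memory proposes each action, and a Q-learner charges itself a fee for overriding the proposal.

\begin{theorem}[Minimax regret for continuous case]\label{thm:cont}
Let $\rho\in(0,2]$ and $\rho N\ge1$. For class (H) restricted to $\alpha$-H\"older models,
\[
c\,(\rho N)^{\frac{\nu+\alpha}{\nu+2\alpha}}\le\mathfrak R_N\le C_{\gamma,\nu}\,(\rho N)^{\frac{\nu+\alpha}{\nu+2\alpha}}\log^2N .
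\]
On finite spaces, class (H) satisfies $\mathfrak R_N\le C_\gamma\min\{\rho N,\sqrt{\rho SAN}\log^2N\}$ for every $N\ge2$. The constants depend only on their subscripts.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:cont}.\end{IEEEproof}
For $\alpha=1$ and constant $\rho$ this is the known rate without memory \cite{song,sinclair}. Memory replaces $N$ by $\rho N$, which gains more than a factor $\sqrt\rho$ because the exponent exceeds $1/2$. No smoothness of $\dD$ is needed.

\section{Conclusions and Future Work}\label{sec:conc}
In the minimax sense, passive memory shortens a learning problem from $N$ episodes to $pN$ episodes, and we have identified $p$ up to constants. Three limitations remain. First, below the polynomial threshold on $N$ we have matching bounds in general only for class (H), and only up to logarithms and powers of $h$. Second, if randomized optimal policies are admitted in class (K), our bounds differ by up to $\sqrt{\log A}$. Third, the tuned rates use a bound on memory quality. Thm.~\ref{thm:up} quantifies the cost of a wrong guess, and some such cost is unavoidable even for bandits \cite{lattimore}.

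\appendix

\subsection{Proof of Thm.~\ref{thm:mem}}\label{app:mem}
\begin{IEEEproof}
Write $q_{\mathcal S}$ for the state marginal of $q$, and $qP$ for its image under the transition kernel. Occupancies satisfy the flow equation $q_{\mathcal S}=\mu_0+\gamma qP$. Let $q'=q^{\piD}$. The triangle inequality through $q^*_{\mathcal S}\otimes\piD$ and $h\dD$ gives
\begin{align*}
\Hel(q',q^*)&\le\Hel(q'_{\mathcal S},q^*_{\mathcal S})+\Hel(q^*_{\mathcal S},h\dD_{\mathcal S})+\Hel(h\dD,q^*)\\
&\le\sqrt\gamma\,\Hel(q',q^*)+2\sqrt{h\rho}\qquad\text{(flow equation and data processing)}.
\end{align*}
Since $1/(1-\sqrt\gamma)\le2h$, we get $\Hel^2(q',q^*)\le16h^3\rho$. By \eqref{eq:id} with $V=V^*$, the suboptimality of any $\pi$ is $\ip{q^\pi}{\gap}$. So $q^*$ vanishes on $\{\gap>0\}$, and $q'(\{\gap>0\})\le\Hel^2(q',q^*)$. Both general bounds follow.

Now let $\pi^*$ be deterministic, and put $w_s=\piD(\pi^*(s)|s)$. State $s$ contributes
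\[
d^*(s)+\dD(s)-2\sqrt{d^*(s)\dD(s)w_s}\ge d^*(s)(1-w_s)
\]
to $\Hel^2(d^*,\dD)$. By \eqref{eq:id} with $V=V^{\piD}$, the suboptimality is at most $\sum_sq^*(s)\,h(1-w_s)\le h^2\rho$.
\end{IEEEproof}

\subsection{Proof of Thm.~\ref{thm:low}}\label{app:low}
\begin{IEEEproof}
Fix $w\in(0,1]$ and let $I=S-2\ge S/3$. Take decision states $1,\dots,I$ and absorbing states $s_+,s_-$ with rewards $1,0$. Let $\mu_0$ put mass $w/I$ on each decision state and $1-w$ on $s_-$. For $\theta\in\{1,\dots,A\}^I$, action $a$ at state $i$ yields $(1,s_+)$ with probability $\frac12+\Delta\one\{a=\theta_i\}$, and $(0,s_-)$ otherwise. Put
\[
T=wN/I,\qquad\Delta=\tfrac18\min\{1,\sqrt{A/T}\}.
\]
Let $F_{i,a}\in[0,1]$ be the average over $k$ of the probability that $\pi_k$ plays $a$ when started at $i$. Then $R_N=h\Delta T\sum_i(1-\E F_{i,\theta_i})$.

We use the change of measure of \cite{auer}. Suppose the memory does not depend on $\theta_i$, and fix the other coordinates. Let $\mathbb P_a$ be the law of the history when $\theta_i=a$, and $\mathbb P_0$ its law when state $i$ has no better action and the memory is unchanged. Since $D(\mathrm{Ber}(\frac12)\Vert\mathrm{Ber}(\frac12+\Delta))\le4\Delta^2$, the chain rule gives $D(\mathbb P_0\Vert\mathbb P_a)\le4\Delta^2T\,\E_0F_{i,a}$. By the inequalities of Pinsker and Jensen,
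\begin{equation}\label{eq:pinsker}
\frac1A\sum_a\E_aF_{i,a}\le\frac1A+\sqrt{\frac{2\Delta^2T}A}\le\frac34 .
\end{equation}
If the memory does not depend on $\theta$ at all, averaging over $\theta$ shows that some $\theta$ has
\begin{equation}\label{eq:lowbase}
R_N\ge\tfrac14h\Delta wN\ge\tfrac1{64}h\min\{wN,\sqrt{wSAN}\}.
\end{equation}

Let $\pi^*$ play $\theta_i$ at $i$ and action $1$ at $s_\pm$. Its state marginal does not depend on $\theta$, and the decision states have total $d^*$-mass $w/h$. Obtain $\dD$ from $d^*$ by making the action uniform at the decision states. This memory does not depend on $\theta$, and
\[
D(d^*\Vert\dD)=(w/h)\log A,\qquad\Hel^2(d^*,\dD)\le2w/h .
\]
Take $w=p$ for class (K) and $w=p/2$ for class (H).

For class (F), the same instance gives \eqref{eq:lowbase} with $w=\min\{1,h\rho\}/2$ when $\rho>0$. For the other term we use unseen states, as in \cite{rajaraman}. Take $\dD=d^*$ and $w=\min\{1,hS/(6n)\}$, and condition on the sampled states, whose law does not depend on $\theta$. State $i$ is absent with probability at least $1-nw/(hI)\ge\frac12$. In that case the sample does not depend on $\theta_i$, and \eqref{eq:pinsker} applies. So \eqref{eq:lowbase} holds with an extra factor $\frac12$. One of the two choices of $w$ is at least $p/12$.
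\end{IEEEproof}

\subsection{Lemmas on Occupancy Measures}\label{app:conf}
The first lemma is a version of the total variance bound of \cite{azar}.
\begin{lemma}\label{lem:var}
In any model, let $q,V,Q$ be the occupancy and values of a stationary policy, and let $\sigma^2(x)$ be the variance of $r+\gamma V(s')$ given $x$. Then $\ip q{\sigma^2+(Q-V)^2}\le2h^2$.
\end{lemma}
\begin{IEEEproof}
Since $V(s)$ is the mean of $Q(s,\cdot)$ under the policy, the left side equals $\sum_xq(x)\big(\E[(r+\gamma V(s'))^2\mid x]-V(s)^2\big)$. Now $(r+\gamma V)^2\le2h+\gamma V^2$, and the flow equation gives $\ip q{\gamma PV^2-V^2}\le0$.
\end{IEEEproof}

Let $G_k$ be the event that $M\in\mathcal M_j$ for all $j\le k$. It is determined before episode $k$. On $G_k$, every $M'\in\mathcal M_k$ satisfies $\TV(M_x,M'_x)\le e_k(x)$ and $\Hel^2(M_x,M'_x)\le2e_k(x)^2$. Define
\[
y_k=q^{\pi_k},\qquad\mathcal E_k=\ip{y_k}{e_k^2},\qquad W_k=\ip{\overline q_k-\underline q_k}{e_k}.
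\]
Let $y_k^H\le y_k$ be the occupancy restricted to steps $t<H$. The difference has mass $h\gamma^H\le h/N$.

\begin{lemma}\label{lem:conf}
For any adaptively chosen stationary policies $\pi_k$:
\begin{enumerate}
\item $\mathbb P(G_{N+1})\ge1-1/N$;
\item $\E\sum_{k\le N}\mathcal E_k\le ChS^2AL^2$;
\item on $G_k$, we have $\Hel^2(q^{\pi_k,M'},y_k)\le8h^2\mathcal E_k$ for all $M'\in\mathcal M_k$, and $W_k\le34h^2S\mathcal E_k$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) The outcomes at successive visits to $x$ can be taken from an i.i.d.\ sequence on $2S$ symbols. For the first $n$ of them, $nD(\hat M_x\Vert M_x)>\beta/4$ has probability at most $(n+1)^{2S}e^{-\beta/4}$ \cite[Thm.~11.2.1]{cover}. Use $\Hel^2\le D$ and a union bound over $x$ and $n\le NH$.

2) Fix $x$. Let $c_k\le h$ be the discounted number of visits to $x$ in episode $k$, and $C_k=\sum_{j<k}c_j\le n_k(x)$. Then $e_k^2\le(\beta+h)/(C_k+h)$. Since $z\le2\log(1+z)$ on $[0,1]$,
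\[
\sum_kc_ke_k^2\le2(\beta+h)\sum_k\log\frac{C_{k+1}+h}{C_k+h}\le2(\beta+h)\log(N+1).
\]
The conditional mean of $c_k$ is $y_k^H(x)$. Sum over $x$, and add $h$ for truncation.

3) Drop the index $k$, and let $q'=q^{\pi,M'}$, with kernel $P'$. By the flow equation and data processing,
\[
\Hel(y,q')\le\sqrt\gamma\big(\Hel(yP,yP')+\Hel(yP',q'P')\big)\le\sqrt{2\mathcal E}+\sqrt\gamma\,\Hel(y,q').
\]
Hence $\Hel(y,q')\le\varrho:=\sqrt{8h^2\mathcal E}$. In particular $|\sqrt{q'(s)}-\sqrt{y(s)}|\le\varrho$ for each state and each $M'$. Therefore
\[
(\overline q-\underline q)(s,a)\le\pi(a|s)\big(4\varrho\sqrt{y(s)}+2\varrho^2\big).
\]
Multiply by $e(s,a)\le1$, use $4\varrho\sqrt{y(s)}\,e\le2y(s)e^2+2\varrho^2$, and sum. This gives $W\le2\mathcal E+4S\varrho^2\le34h^2S\mathcal E$.
\end{IEEEproof}

\subsection{Proof of Thm.~\ref{thm:up}}\label{app:up}
Let $\sigma_k^2(x)$ be the variance of $r+\gamma V_k(s')$ under the true law $M_x$. We prove a bound for general $v$.

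\begin{lemma}\label{lem:master}
If $v\ge h$ and $N\ge64h^2$, then for every stationary $\pi$,
\[
R_N(\pi)\le4N\sum_x\lambda(\sqrt{q^\pi}-\sqrt{q^0})^2+67\sum_x\frac v\lambda+12\,\E\sum_k\one_{G_k}\Xi_k+Ch^4S^3AL^2,
\]
where $\Xi_k=\ip{\eta_k}{(\sigma_k^2+q_k\Lambda_k^2-v)_+}$.
\end{lemma}

This implies Thm.~\ref{thm:up}. Indeed $\sigma_k^2\le h^2$, and Lemma~\ref{lem:var} in the model $M_k$ gives $q_k\Lambda_k^2\le2h^2$. So $\Xi_k=0$ when $v=3h^2$. If $N<64h^2$, then $R_N(\pi)\le64h^3$ trivially.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:master}]
Write $q=q^\pi$, and let $\E_k$ be expectation given the history before episode $k$.

\emph{Step 1: the algorithm is well defined.} The set $\mathcal Q_k$ is compact. It is convex, because a mixture of two occupancies satisfies the flow equation for the model that mixes the two laws at each $x$ in proportion to their flows, and Hellinger balls are convex. It contains a strictly positive point, given by the uniform policy and a model of full support. The objective in \eqref{eq:prog} has slope $-\infty$ at zero in each coordinate, so $q_k>0$. From $m\ge v/(N\lambda^2)$ and $q_k\le h\le v$,
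\begin{equation}\label{eq:eta}
\eta_k\le\sqrt{q_k/(Nv)}\le N^{-1/2}\le1/(8h).
\end{equation}
Also $|\Lambda_k|\le h$, $0\le b_k\le h$, $|Z_k|\le h^2$ and $u_k\ge4h^2\eta_k$. Hence $|\eta_k\hat g_k|\le\frac12$.

\emph{Step 2: mirror descent.} We have $N\nabla\Psi(q')=N\lambda(1-\sqrt{m/q'})$. The update therefore says $N\nabla\Psi(\tilde q_{k+1})=N\nabla\Psi(q_k)+\hat g_k$, and the three-point identity gives
\[
\ip{q-q_k}{\hat g_k}=B(q,q_k)-B(q,\tilde q_{k+1})+B(q_k,\tilde q_{k+1}).
\]
Direct substitution shows $B(q_k,\tilde q_{k+1})=\sum_xq_k\eta_k\hat g_k^2/(1-\eta_k\hat g_k)\le2\ip{q_k\eta_k}{\hat g_k^2}$. On $G_k$ we have $q\in\mathcal Q_k$. First-order optimality in \eqref{eq:prog} and convexity of $\Psi$ then give
\[
B(q,\tilde q_k)-B(q,q_k)-B(q_k,\tilde q_k)\ge-\ip{\nabla\Psi(q_k)}{q-q_k}\ge\Psi(q_k)-\Psi(q).
\]
The events $G_k$ decrease and $B(q,\tilde q_1)=N\Psi(q)$, so telescoping yields
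\begin{equation}\label{eq:omd}
\sum_k\one_{G_k}\ip{q-q_k}{\hat g_k}\le2N\Psi(q)+\sum_k\one_{G_k}\big(2\ip{q_k\eta_k}{\hat g_k^2}-\Psi(q_k)\big).
\end{equation}
Steps 3--5 take place on $G_k$, where both $q_k$ and $y_k$ lie between $\underline q_k$ and $\overline q_k$.

\emph{Step 3: model error is of second order.} Let $\Delta_k=R+\gamma PV_k-Q_k$, so $|\Delta_k|\le he_k$. Let $g_k=\Lambda_k+\Delta_k=R+\gamma PV_k-V_k$. By \eqref{eq:id}, $V^\pi(\mu_0)-V^{\pi_k}(\mu_0)=\ip{q-y_k}{g_k}$. Both $q_k$ and $y_k$ have conditional action law $\pi_k$, so $\ip{q_k}{\Lambda_k}=\ip{y_k}{\Lambda_k}=0$. Thus
\[
\ip{q_k-y_k}{g_k}=\ip{q_k-y_k}{\Delta_k}\le hW_k .
\]
Next, $\E_kZ_k=y_k^H\Delta_k$ and $(\underline q_k-h/N)_+\le y_k^H\le u_k$. Therefore
\[
\E_k\hat g_k-g_k=b_k-(1-y_k^H/u_k)\Delta_k\in[0,2b_k].
\]
Combining these facts,
\begin{equation}\label{eq:one}
V^\pi(\mu_0)-V^{\pi_k}(\mu_0)\le\E_k\ip{q-q_k}{\hat g_k}+2\ip{q_k}{b_k}+hW_k .
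\end{equation}

\emph{Step 4: the bonus.} Drop the index $k$ in the next display, so that $q$ there means $q_k$. Using $q\le u$ and $q\le y+\overline q-\underline q$,
\[
qb\le he\,\frac qu\Big(\overline q-\underline q+\frac hN+4h^2\eta\Big)\le2he(\overline q-\underline q)+\frac{h^2}N+he\,\frac{4h^2\eta\,y}{y+4h^2\eta}.
\]
The last term is at most $h^2e\sqrt{\eta y}\le\frac12(h\eta+h^3ye^2)$. As $v\ge h$,
\begin{equation}\label{eq:bonus}
\ip{q_k}{b_k}\le2hW_k+h^2SA/N+\tfrac12\ip{\eta_k}v+\tfrac12h^3\mathcal E_k .
\end{equation}

\emph{Step 5: the variance.} The variable $Z_k(x)$ is a martingale sum with second moment at most $y_k\sigma_k^2$, plus $c_k\Delta_k$, where $c_k\le h$ is the discounted visit count. Hence $\E_kZ_k^2\le2y_k\sigma_k^2+2h^3y_ke_k^2$. Now use $\hat g_k^2\le3(\Lambda_k^2+Z_k^2/u_k^2+b_k^2)$, together with $q_k,y_k\le u_k$, $\eta_k/u_k\le1/(4h^2)$ and $\eta_kb_k\le1/8$. This gives
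\begin{equation}\label{eq:stab}
2\E_k\ip{q_k\eta_k}{\hat g_k^2}\le12\ip{\eta_k}v+12\Xi_k+3h\mathcal E_k+\ip{q_k}{b_k}.
\end{equation}

\emph{Step 6: the memory term absorbs the variance.} Combine \eqref{eq:omd}--\eqref{eq:stab} with Lemma~\ref{lem:conf}. Episodes outside $G_k$ contribute at most $h$ in expectation, so
\[
R_N(\pi)\le2N\Psi(q)+\E\sum_k\one_{G_k}\big(14\ip{\eta_k}v-\Psi(q_k)+12\Xi_k\big)+Ch^4S^3AL^2 .
\]
At each pair,
\begin{align*}
14v\eta_k&=\frac{14v}{N\lambda}+\frac{14v(\sqrt{q_k}-\sqrt m)}{N\lambda\sqrt m}
\le\frac{14v}{N\lambda}+\lambda(\sqrt{q_k}-\sqrt m)^2+\frac{49v^2}{N^2\lambda^3m}\\
&\le\frac{63v}{N\lambda}+\lambda(\sqrt{q_k}-\sqrt m)^2\qquad\text{(as $m\ge v/(N\lambda^2)$)}.
\end{align*}
Thus $14\ip{\eta_k}v-\Psi(q_k)\le\frac{63}N\sum_xv/\lambda$. Finally,
$(\sqrt q-\sqrt m)^2\le2(\sqrt q-\sqrt{q^0})^2+2v/(N\lambda^2)$, which bounds $2N\Psi(q)$ as required.
\end{IEEEproof}

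\emph{Known kernel.} Delete the unreachable states, keep in $\mathcal M_k$ only models with the true kernel (playing arbitrarily if there are none), and set $V_k=0$. Let $Q_k=\Lambda_k$ be the mean reward of $M_k$. Then $q_k=y_k$, so the first display of Step 3 is trivial and the rest of the proof is unchanged. Now $\sigma_k^2+q_k\Lambda_k^2\le2h$, so $v=2h$ gives $\Xi_k=0$. This replaces $201h^2$ by $134h$ in Thm.~\ref{thm:up}.

\subsection{Proof of Lemma~\ref{lem:none}}\label{app:none}
\begin{IEEEproof}
Call a nonnegative random variable \emph{small} if its mean is at most $C(hSAL)^CN^{-c}$. This property is preserved by addition, square roots, and multiplication by a fixed power of $hSAL$. We use two elementary facts.

(a) If $V,V'$ take values in $[0,h]$, the variances of $r+\gamma V(s')$ and $r+\gamma V'(s')$ under $M_x$ differ by at most $4h\gamma P|V-V'|(x)$. Changing the law by $e$ in total variation changes either variance by at most $3h^2e$.

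(b) Suppose $0\le\varphi\le\min\{h,U\}$, where $U(s)\ge\gamma\E_{a\sim\pi(\cdot|s)}PU(s,a)$. Then $\gamma^t\E^\pi\varphi(s_t)\le\min\{h\gamma^t,U(\mu_0)\}$. Bounding the minimum by the geometric mean and summing,
\[
\ip{q^\pi}{\gamma P\varphi}\le\ip{q^\pi}\varphi\le2h\sqrt{hU(\mu_0)} .
\]

\emph{Pilot phase.} For $N_0=\lceil N^{1/3}\rceil$ episodes, play the policy of a maximizer of $\ip q{e_k}$ over $\mathcal Q_k$. This costs at most $hN_0$. Let $\hat M,\hat e$ be the final empirical model and widths. Let $G$ be the event $G_{N_0+1}$ of this phase, and put $\zeta=\max_\pi\ip{q^\pi}{\hat e}$. On $G$, each $k\le N_0$ satisfies
\[
\zeta\le\ip{y_k}{e_k}+W_k\le\sqrt{h\mathcal E_k}+34h^2S\mathcal E_k .
\]
Averaging over $k$ and using Lemma~\ref{lem:conf} shows that $\one_G\zeta$ is small.

Let $\hat V$ be the optimal value of $\hat M$. Let $\hat\sigma^2$ be the variance of $r+\gamma\hat V(s')$ under $\hat M$, and $\sigma_*^2$ that of $r+\gamma V^*(s')$ under $M$. On $G$, identity \eqref{eq:id} shows that $|\hat V-V^*|\le U$, where $U$ is the optimal value for reward $h\hat e$ under the true kernel. Since $U(\mu_0)=h\zeta$, facts (a) and (b) show that
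\[
\xi:=\one_G\max_\pi\ip{q^\pi}{|\hat\sigma^2-\sigma_*^2|}\le\one_G\big(3h^2\zeta+8h^3\sqrt\zeta\big)
\]
is small.

\emph{Main phase.} Start the algorithm afresh with
\[
q^0=0,\qquad v=h+\hat\sigma^2,\qquad\lambda=(v/h)\sqrt{SA/N}.
\]
Stopping after $N-N_0$ episodes only reduces regret, so we analyze a full run. Failure of $G$ costs at most $h$ in expectation, and all quantities below are multiplied by $\one_G$. By Lemma~\ref{lem:var}, $\ip{q^*}v\le3h^2+\xi$. Lemma~\ref{lem:master}, applied conditionally on the pilot, bounds the regret by
\begin{equation}\label{eq:none}
(79h+4\E\xi)\sqrt{SAN}+12\,\E\sum_k\one_{G_k}\Xi_k+Ch^4S^3AL^2 .
\end{equation}
By \eqref{eq:eta}, $\Xi_k\le3h^2SA/\sqrt N$. So \eqref{eq:none} already shows that the average of $\ell_k:=\ip{y_k}{\gap}$ over $k$ is small.

We now refine the bound on $\Xi_k$. By \eqref{eq:eta} and Cauchy--Schwarz,
\[
\Xi_k\le N^{-1/2}\big(h\sqrt{SAY_k}+Y_k\big),\qquad Y_k:=\ip{q_k}{|\sigma_k^2-\hat\sigma^2|+\Lambda_k^2}.
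\]
On $G_k$, the function $\varphi_k=|V_k-V^*|\le|V_k-V^{\pi_k}|+V^*-V^{\pi_k}$ is at most the value $U_k$ of $\pi_k$ for reward $he_k+\gap$. Moreover,
\[
U_k(\mu_0)\le h\sqrt{h\mathcal E_k}+\ell_k,\qquad|\Lambda_k|\le he_k+\gap+\varphi_k+\gamma P\varphi_k .
\]
Lemma~\ref{lem:conf} also gives $\|q_k-y_k\|_1\le2\sqrt h\Hel(q_k,y_k)\le6\sqrt{h^3\mathcal E_k}$. Replace $q_k$ by $y_k$ in $Y_k$, and apply (a), (b) and $\Lambda_k^2\le h|\Lambda_k|$:
\[
Y_k\le12h^2\sqrt{h^3\mathcal E_k}+\xi+hU_k(\mu_0)+12h^2\sqrt{hU_k(\mu_0)} .
\]
By concavity of the square root, the average of $\one_{G_k}Y_k$ is small, and hence so is $N^{-1/2}\sum_k\one_{G_k}\Xi_k$. The total regret is therefore at most $79h\sqrt{SAN}+C(hSAL)^CN^{1/2-c}$. The second term is dominated by the first once $N$ exceeds a fixed power of $hSA$.
\end{IEEEproof}

\subsection{Proof of Thm.~\ref{thm:cont}}\label{app:cont}
\subsubsection{Upper bound}
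\begin{IEEEproof}
Suppose a product partition of $\mathcal S\times\mathcal A$ has $X$ cells, and $\TV(M_x,M_{x'})\le\epsilon$ within each cell. We show that
\begin{equation}\label{eq:cells}
R_N\le C_\gamma\big(\sqrt{\rho XN}+\epsilon\rho N\big)\log^2N .
\end{equation}
The H\"older case follows by using cubes of side $1/\lceil(\rho N)^{1/(\nu+2\alpha)}\rceil$. The finite case follows with $X=SA$ and $\epsilon=0$, together with Thm.~\ref{thm:mem}. If $X>\rho N$, playing $\piD$ gives \eqref{eq:cells} by Thm.~\ref{thm:mem}. So assume $X\le\rho N$, and in this proof put $L=\log(2XHN)$.

\emph{The process with fees.} At each step $t<H$ the agent sees $z=(s,a')$, with proposal $a'\sim\piD(\cdot|s)$. It either accepts $a'$, or pays a fee $\lambda>0$ and plays any action. Define
\[
\mathcal FQ(s,a')=\max\big\{Q(s,a'),\ \max_aQ(s,a)-\lambda\big\}.
\]
The optimal action values are $Q^\circ_H=0$ and $Q^\circ_t(x)=\E[r+\gamma\mathcal FQ^\circ_{t+1}(z')\mid x]\in[0,h]$. They vary by at most $h\epsilon$ on a cell. In the H\"older case they are continuous, as is $Q^*$, so measurable maximizers exist.

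Let $J=V^*(\mu_0)-\E\mathcal FQ_0^\circ(z_0)$. No rule earns more reward than $V^*(\mu_0)$, so the optimal rule pays expected discounted fees of at most $J$. To bound $J$, consider the rule that overrides exactly the proposals with positive gap, using an optimal action. It earns at least $V^*(\mu_0)-h/N$. It follows $\piD$ until its first override, at a time $\tau'$, and pays at most $\lambda h\gamma^{\tau'}$. Since $\E\gamma^{\tau'}\le q^{\piD}(\{\gap>0\})$, Thm.~\ref{thm:mem} gives
\begin{equation}\label{eq:J}
J\le16h^4\rho\lambda+h/N .
\end{equation}

Now take any rule used by the learner in episode $k$. Let $\Gamma^k_t\in[0,h+\lambda]$ be the amount by which its chosen option falls short of the maximum $\mathcal FQ_t^\circ(z_t)$. The fees are fictitious, so telescoping gives
\[
V^*(\mu_0)-V^{\pi_k}(\mu_0)\le J+\E_k\sum_{t<H}\gamma^t\big(\Gamma^k_t-\lambda\one\{\text{learner overrides at }t\}\big).
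\]
Let $\tau$ be the first step at which the learner or the optimal rule would override ($\tau=\infty$ if there is none). Then $\Gamma^k_t=0$ for $t<\tau$, so
\[
\sum_t\gamma^t\Gamma^k_t\le\lambda\gamma^\tau+\sum_t\gamma^t(\Gamma^k_t-\lambda/h)_+ .
\]
If the learner overrides at $\tau$, its fee cancels $\lambda\gamma^\tau$. Otherwise $\lambda\gamma^\tau$ is the first fee of the optimal rule run on the same randomness, and this contributes at most $J$ in expectation. Therefore
\begin{equation}\label{eq:clip}
R_N\le2NJ+\E\sum_{t<H}\gamma^t\sum_k(\Gamma_t^k-\lambda/h)_+ .
\end{equation}

\emph{The learner.} We use optimistic Q-learning \cite{jin18}. The tables $Q_t^k$ are constant on cells and start at $h$, with $Q_H^k=0$. The learner takes the option that attains $\mathcal FQ_t^k(z_t)$. After the $j$th visit to a cell at step $t$, it moves that entry a fraction $(H+1)/(H+j)$ of the way to
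\[
r_t+\gamma\min\{h,\mathcal FQ^k_{t+1}(z_{t+1})\}+4h\sqrt{HL/j}+h\epsilon .
\]
After $j\ge1$ visits, the entry is an average of these targets with weights $w_j^1,\dots,w_j^j$. By \cite[Lemma~4.1]{jin18},
\[
\frac1{\sqrt j}\le\sum_i\frac{w_j^i}{\sqrt i}\le\frac2{\sqrt j},\qquad\sum_i(w_j^i)^2\le\frac{2H}j,\qquad\sum_{j\ge i}w_j^i=1+\frac1H .
\]
The errors $r_t+\gamma\mathcal FQ^\circ_{t+1}(z_{t+1})-Q_t^\circ(x_t)$ at successive visits are martingale differences bounded by $h$. By Azuma's inequality, with probability at least $1-1/N$ their $w_j$-weighted sums are at most $4h\sqrt{HL/j}$ in absolute value, for all cells, $t$ and $j$.

On this event, induction and monotonicity of $\mathcal F$ give $Q_t^k\ge Q_t^\circ$ everywhere. Put $\delta_t^k=(Q_t^k-Q_t^\circ)(x_t^k)$, with $\delta_H^k=0$. The greedy choice gives $\Gamma_t^k\le\delta_t^k$ and $(\mathcal FQ_t^k-\mathcal FQ_t^\circ)(z_t^k)\le\delta_t^k$. Suppose the cell of $x_t^k$ was visited at step $t$ in the earlier episodes $k_1,\dots,k_j$. Then $\delta_t^k\le h$ if $j=0$, and otherwise
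\[
\delta_t^k\le12h\sqrt{HL/j}+2h\epsilon+\sum_iw_j^i\delta_{t+1}^{k_i}.
\]

Following \cite{yang}, sum this over a set of $K$ episodes. The last term produces weights on the $\delta_{t+1}^k$ whose total does not increase, and whose maximum grows by a factor of at most $1+1/H$. So at all later steps the weights lie in $[0,3]$ and total at most $K$. For such weights, first visits contribute at most $3hX$. The weighted sum of $j^{-1/2}$ is at most $2\sqrt{3K'}$ in a cell of total weight $K'$, and so at most $2\sqrt{3XK}$ overall. Hence the sum of $\delta_t^k$ over any $K$ episodes is at most
\[
C_0Hh\big(X+\sqrt{HLXK}+\epsilon K\big)
\]
for a universal $C_0$. Apply this to $\{k:\delta_t^k>\lambda/h\}$, subtract $K\lambda/h$, and maximize over $K$. If $\lambda\ge2C_0Hh^2\epsilon$, this gives
\[
\sum_k(\Gamma_t^k-\lambda/h)_+\le C\big(HhX+H^3h^3LX/\lambda\big).
\]
The failure event adds at most $h(h+\lambda)$ to \eqref{eq:clip}. Choose $\lambda=\sqrt{H^3LX/(\rho N)}+2C_0Hh^2\epsilon$. Using \eqref{eq:J} and $1\le X\le\rho N$, we obtain
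\[
R_N\le C\big(h^4\sqrt{H^3L\rho XN}+h^6H\epsilon\rho N\big).
\]
Since $X\le2N$, both $H$ and $L$ are at most $C_\gamma\log N$, and \eqref{eq:cells} follows.
\end{IEEEproof}

\subsubsection{Lower bound}
\begin{IEEEproof}
Let $w=\rho/2$, $j=\max\{2,\lceil(wN)^{1/(\nu+2\alpha)}\rceil\}$ and $\Delta=j^{-\alpha}/8$. Divide $\mathcal S$ and $\mathcal A$ into cubes of side $1/j$. Let $\mu_0$ spread mass $w$ evenly over the centers of the state cubes, and put the rest at the origin. All transitions lead to the origin.

For each state cube $i$ choose an action cube $\theta_i$. On the product of these two cubes, let the reward be Bernoulli with mean
\[
\tfrac12+\Delta\min\{1,\ 4j\,\mathrm{dist}_\infty(x,\text{boundary of the product})\},
\]
and let the mean be $\frac12$ elsewhere. This model is $\alpha$-H\"older. Let $\dD$ be the occupancy of the uniform policy, which does not depend on $\theta$. All actions are optimal at the origin, so an optimal policy that is uniform there has $\Hel^2(d^*,\dD)\le2w=\rho$.

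At the center of cube $i$, an action outside $\theta_i$ loses $\Delta$, and an action inside it contributes at most $4\Delta^2$ to the divergence in Appendix~\ref{app:low}. So \eqref{eq:pinsker} applies to the $j^{\nu_2}$ action cubes with $T=wN/j^{\nu_1}$, because $\Delta^2T/j^{\nu_2}\le1/64$. Hence some $\theta$ has $R_N\ge\Delta wN/4$. Since $j\le2(\rho N)^{1/(\nu+2\alpha)}$, this is at least $(\rho N)^{(\nu+\alpha)/(\nu+2\alpha)}/128$.
\end{IEEEproof}

\end{document}
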